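# On the limits of linearizing the fused Gromov-Wasserstein distance: a conditional threshold at factor 3

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear approximations of the fused Gromov-Wasserstein distance (FGW) solve a few transport problems per graph and then compare the resulting embeddings cheaply. We ask how accurate any method of this kind can be on most pairs of a data set, for FGW with quadratic loss and no square root. We show that: 1) for every $\gamma>3$ and $\varepsilon>0$, a variant of linearFGW with a constant number of references is within a factor $\gamma$ on all but an $\varepsilon$ fraction of the pairs, 2) for $\gamma<3$, no embedding of polynomial length with a polynomial-size comparison circuit achieves this for any $\varepsilon<1/4$, even if unlimited computation on the whole data set is used to find the embeddings. The second statement assumes either exponentially hard one-way functions or an average-case form of $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. It rests on a general theorem: under either assumption, preprocessing the two halves of an input separately does not make all NP problems easy, even on average.

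## 1 Introduction

The FGW distance [1] compares two graphs through both their node features and their structures. Its main drawback is its cost, since a data set of $N$ graphs requires $N(N-1)/2$ nonconvex transport problems. Nguyen and Tsuda [2] proposed linearFGW, which transports one reference graph to each input and compares the barycentric projections. This leaves only $N$ transport problems.

It has not been known how much accuracy such a saving must cost, for three reasons: 1) the error bound stated in [2] is additive and contains the diameters of the graphs, 2) obstructions to Euclidean embeddings [3] do not apply to other ways of comparing embeddings, such as a trained network, 3) NP-hardness [4] does not apply either, because the embedding step is already allowed to solve NP-hard problems.

We allow arbitrary embeddings and arbitrary efficient comparisons, and obtain the following results.

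1. Every factor above 3 is attainable on all but an $\varepsilon$ fraction of the pairs with $O(N)$ transport problems (Theorem 1).
2. Under either of two average-case hardness assumptions, no factor below 3 is attainable on a fixed fraction above $3/4$ of the pairs, even with embeddings of nearly $\sqrt N$ bits (Theorem 2).
3. If all pairs must be approximated, and the embedding uses a constant number of rounds of NP queries, no constant factor is attainable unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ (Theorem 3).

The second result is the main one. Its difficulty is that nothing is assumed about how the embeddings are computed. We show that an arbitrary embedding can be replaced by one fitted to a short list of references, using one round of NP queries. The fitting problem can then be split in two and embedded in turn. Repeating this step solves NP problems on random inputs with circuits of subexponential size.

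Section 2 reviews earlier work. Section 3 defines the model and states the results for FGW. Section 4 presents the general theorem behind the lower bound, and Section 5 lists open questions. All proofs are in the Appendix.

## 2 Related Work

### 2.1 Linear Optimal Transport and Landmarks

Linear optimal transport was introduced in [5] and carried over to Gromov-Wasserstein in [6] and to FGW in [2]. In any metric space, a constant number of landmarks gives a factor 3 on most pairs [7]. FGW is a squared metric, so this yields a factor 9. To go from 9 to any factor above 3, we use Ball's Markov type inequality [8], which was applied to Wasserstein spaces in [3].

### 2.2 Hardness with Preprocessing

Breitung, Gervens and Pörzgen [4] prove that Gromov-Wasserstein distances are NP-hard to compute, without preprocessing. The nearest codeword problem remains hard when the code is preprocessed, within factors below 3 [9] and in fact within every constant factor [10]. In those results the target word is not preprocessed, whereas in our setting every part of the input is.

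### 2.3 Bounded Simultaneous Messages

The closest work is by Bogdanov et al. [11]. They ask whether two unbounded parties, each holding half of an NP instance, can send messages from which a polynomial-size referee decides it. They show that this would give worst-case circuits of size $2^{m/2}\mathrm{poly}(m)$ for NP on $m$-bit inputs, inverters of size $2^{2m/3}\mathrm{poly}(m)$ for length-preserving functions, and instance-hiding schemes for NP.

Theorem 6 lowers the exponent from linear to $m^{1-\Omega(1)}$ on random inputs, and it also yields an average-case collapse of coNP at polynomial size. It needs only a referee with a constant advantage over guessing. A link between preprocessing and learning, for constant-depth referees, appears in [12].

## 3 Approximating FGW from Embeddings

A measure graph $\mathcal G(\mathbf X,\mathbf A,\mu)$ has node features $\mathbf x_a\in\mathbb R^d$, a structure matrix $\mathbf A$, and positive node weights $\mu_a$ summing to one. Throughout, $\alpha\in(0,1)$ is a fixed rational number.

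### 3.1 FGW and Embedding Schemes

For $\mathcal G(\mathbf X,\mathbf A,\mu)$ and $\mathcal H(\mathbf Y,\mathbf B,\nu)$, let

$$
\mathrm{FGW}(\mathcal G,\mathcal H)=\min_{\pi\in\Pi(\mu,\nu)}\sum_{a,b,a',b'}\Big[(1-\alpha)\|\mathbf x_a-\mathbf y_{a'}\|^2+\alpha|\mathbf A_{ab}-\mathbf B_{a'b'}|^2\Big]\pi_{aa'}\pi_{bb'},
$$

where $\Pi(\mu,\nu)$ is the set of couplings. As in [2], no square root is taken.

A graph has *size* $n$ if its data are rational and can be written with at most $n$ bits. Circuits are Boolean and nonuniform, and their size counts inputs, gates and outputs.

**Definition 1 (Embedding scheme).** A scheme with factor $\gamma\ge1$, slack $\varepsilon$ and length $\ell(n,N)$ is a family of circuits $D_{n,N}$ of size $(nN)^{O(1)}$, with rational outputs, that has the following property. For every data set $\mathcal G_1,\dots,\mathcal G_N$ of graphs of size $n$, there exist $e_1,\dots,e_N\in\{0,1\}^{\ell(n,N)}$ such that

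$$
\mathrm{FGW}(\mathcal G_i,\mathcal G_j)\le D_{n,N}(e_i,e_j)\le\gamma\,\mathrm{FGW}(\mathcal G_i,\mathcal G_j)\tag{1}
$$

for all but an $\varepsilon$ fraction of the pairs $i<j$.

The embeddings $e_i$ only have to exist. Within the length bound, they may contain the graph itself, barycenters of the data set, exact optimal plans, or the weights of a trained network.

### 3.2 Factors above 3

Given a data set, fix optimal plans $\pi^{ij}$ from $\mathcal G_i$ to $\mathcal G_j$, with $\pi^{ji}=(\pi^{ij})^\top$ and $\pi^{ii}$ diagonal. Let $\mu^i$ be the node weights of $\mathcal G_i$, and for nodes $a,b$ of $\mathcal G_i$ put $F_i(a,b)=(\sqrt{1-\alpha}\,\mathbf x_a,\sqrt\alpha\,\mathbf A_{ab})$. The barycentric projection of $\mathcal G_i$ for the reference $\mathcal G_k$, and the variance that it discards, are

$$
\Phi_k(i)_{ab}=\frac1{\mu^k_a\mu^k_b}\sum_{a',b'}\pi^{ki}_{aa'}\pi^{ki}_{bb'}F_i(a',b'),\qquad v_k(i)=\|F_i\|^2_{L^2(\mu^i\otimes\mu^i)}-\|\Phi_k(i)\|^2_{L^2(\mu^k\otimes\mu^k)} .
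$$

**Definition 2 (linearFGW with paired references).** For a set $R$ of reference indices, let $\widehat{\mathrm{FGW}}_R(i,j)=\min_{k,l\in R}L_{kl}(i,j)$, where

$$
L_{kl}(i,j)=\sum_{a,b,a',b'}\pi^{kl}_{aa'}\pi^{kl}_{bb'}\,\|\Phi_k(i)_{ab}-\Phi_l(j)_{a'b'}\|^2+v_k(i)+v_l(j).
$$

For $k=l$, the sum is the linearFGW distance of [2], weighted by the reference measure. All the estimates together require at most $|R|N$ transport problems.

**Theorem 1.** *Let $\gamma>3$ and $0<\varepsilon<1$, and let $p\ge2$ be an integer with $\gamma(1-1/p)^2\ge3$. Every data set has a set $R$ of $O_p(\varepsilon^{-p})$ references such that $\widehat{\mathrm{FGW}}_R\ge\mathrm{FGW}$ on all pairs, and $\widehat{\mathrm{FGW}}_R\le\gamma\,\mathrm{FGW}$ on all but an $\varepsilon$ fraction of them. In particular, there is a scheme with factor $\gamma$, slack $\varepsilon$ and length $n^{O(1)}$, independent of $N$.*

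### 3.3 Factors below 3

A lower bound needs a complexity assumption, because if $\mathrm P=\mathrm{NP}$ then each graph can serve as its own embedding. Either of the following is enough.

**Assumption A (Exponentially hard one-way function).** There is a polynomial-time function $g$ such that, for every $\kappa>0$, no circuit family of size $2^{O(m^{1-\kappa})}$ finds a preimage of $g(x)$ with probability at least $1/m^2$ for all large $m$, where $x$ is uniform in $\{0,1\}^m$.

**Assumption B (Average-case $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$).** There are $L\in\mathrm{NP}$ and a constant $k$ such that no family of polynomial-size nondeterministic circuits agrees with the complement of $L$ on a $1-m^{-k}$ fraction of $\{0,1\}^m$ for all large $m$.

Any one-way function with nonuniform security $2^{\Omega(m)}$ satisfies Assumption A, however small the constant in the exponent.

**Theorem 2.** *Suppose that Assumption A or Assumption B holds. For any constants $\gamma<3$, $\varepsilon<1/4$ and $\beta>0$, there is no scheme with factor $\gamma$, slack $\varepsilon$ and length $n^{O(1)}N^{1/2-\beta}$. This remains true for data sets whose graphs have uniform weights, share one simple adjacency matrix, and differ only in a scalar node feature.*

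### 3.4 Approximating All Pairs

An *NP-circuit* is a circuit that may also contain *NP gates*. Each NP gate computes the function accepted by a nondeterministic circuit and is charged the size of that circuit. An NP-circuit has $k$ *layers* if every path meets at most $k$ NP gates.

One layer can find transport plans to polynomially many references, each optimal up to an inverse-polynomial fraction of the largest cost coefficient (apply Lemma 9(b) to the rounded cost). The next theorem therefore covers embeddings built from such plans.

**Theorem 3.** *Let $\gamma\ge1$ be any constant. Suppose that there are polynomial-size NP-circuits $E_n$ with a constant number of layers, and polynomial-size circuits $D_n$, such that*

$$
\mathrm{FGW}(\mathcal G,\mathcal H)\le D_n(E_n(\mathcal G),E_n(\mathcal H))\le\gamma\,\mathrm{FGW}(\mathcal G,\mathcal H)
$$

*for all graphs of size $n$. Then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

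## 4 Separate Preprocessing of NP Problems

### 4.1 Encoding Computations in FGW

For nonnegative integer weights $\omega_v$ and $r\in\mathbb F_2^V$, write $|r|_\omega=\sum_{v:r_v=1}\omega_v^2$.

**Lemma 4.** *For every linear code $\mathcal K\subseteq\mathbb F_2^V$ there are a rational $\lambda>0$ and measure graphs $\mathcal G_r$, $r\in\mathbb F_2^V$, such that*

$$
\mathrm{FGW}(\mathcal G_r,\mathcal G_{r'})=\lambda\min_{c\in\mathcal K}|r+r'+c|_\omega .
$$

*The graphs and $\lambda$ are computable in polynomial time. The graphs have uniform weights, a common simple adjacency matrix, and scalar features.*

**Lemma 5.** *Fix $1\le\gamma<3$, and let $f(x,y)$ have a nondeterministic circuit of size $s$. There are a rational $\tau>0$ and graphs $\mathcal G_x,\mathcal H_y$ from one family of Lemma 4, all of size $s^{O(1)}$, such that*

$$
f(x,y)=1\ \Rightarrow\ \mathrm{FGW}(\mathcal G_x,\mathcal H_y)\le\tau,\qquad f(x,y)=0\ \Rightarrow\ \mathrm{FGW}(\mathcal G_x,\mathcal H_y)>\gamma\tau .
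$$

The essential point is that $\mathcal G_x$ does not depend on $y$, and $\mathcal H_y$ does not depend on $x$.

### 4.2 The General Theorem

A *protocol* for $F(x,y)$ consists of arbitrary maps $A,B$ and a circuit $D$. Its size is the size of $D$. Its error is the probability that $D(A(x),B(y))\ne F(x,y)$ for uniform $x,y$. We will show that a scheme as in Theorem 2 implies the following property.

> **(P)** There is a constant $\theta>0$ such that every $f(x,y)$ with a nondeterministic circuit of size $s$ has a protocol of size $s^{O(1)}$ and error at most $1/2-\theta$.

**Theorem 6.** *Suppose that (P) holds. Then there is $\kappa>0$ such that every function on $m$ bits with a one-layer NP-circuit of size at most $s$, where $s\ge4$, is computed on all but a $2/s$ fraction of its inputs by an ordinary circuit of size $2^{O(m^{1-\kappa}\log s)}$. Moreover, Assumptions A and B are both false.*

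The key step puts the two arbitrary maps in the same class as the function being computed, so that the protocol can be applied to its own messages.

**Lemma 7.** *Suppose that (P) holds. There is an integer $c\ge2$ such that every $F(x,y)$ with a one-layer NP-circuit of size at most $s$, where $s\ge2$, has a protocol with error at most $1/s$ in which $A$ and $B$ are one-layer NP-circuits and $A,B,D$ have size at most $s^c$. The function $F$ may have many output bits.*

## 5 Conclusion and Future Work

Under either assumption, 3 is the threshold for approximating FGW on most pairs from short embeddings. Barycentric projections attain every larger factor, and neither better references nor a more elaborate comparison can guarantee a smaller one. The lower bound concerns worst-case data sets, so it does not limit accuracy on a particular benchmark.

Several questions remain open: 1) the factor exactly 3, 2) embedding lengths between $\sqrt N$ and the $N$ distances that make up a row of the matrix, 3) whether Theorem 3 holds for arbitrary embeddings.

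## A Appendix

### A.1 Proof of Theorem 1

Regard each plan as a Markov kernel. Moving a node along $i\to k\to l\to j$ couples $\mu^i$ and $\mu^j$. Take two independent such trajectories. Given their positions in $\mathcal G_k$ and $\mathcal G_l$, the values of $F_i$ and $F_j$ at their endpoints are independent, with means given by $\Phi_k(i)$ and $\Phi_l(j)$. By the bias-variance decomposition, the cost of this coupling is $L_{kl}(i,j)$. Hence $\widehat{\mathrm{FGW}}_R\ge\mathrm{FGW}$, with equality if $i$ or $j$ lies in $R$.

Let $U$ be a set of $t+2$ indices. Call a pair $\{i,j\}\subseteq U$ *bad* if $L_{kl}(i,j)>\gamma\,\mathrm{FGW}(\mathcal G_i,\mathcal G_j)$ for all $k,l\in U\setminus\{i,j\}$. We claim that the bad pairs contain no complete bipartite graph $K_{p,p}$.

Suppose that they do. Consider the Markov chain on triples $(i,a,b)$, where $i$ is a vertex of this $K_{p,p}$ and $a,b$ are nodes of $\mathcal G_i$. A step chooses a uniform neighbor $j$ of $i$ and moves $a$ and $b$ independently through $\pi^{ij}$. The chain is reversible for the measure $\mu^i_a\mu^i_b/(2p)$, so its operator $M$ is self-adjoint with spectrum in $[-1,1]$.

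Let $F(i,a,b)=F_i(a,b)$, and let $i_0,\dots,i_3$ be the indices along a stationary walk. Since $1-z^3\le3(1-z)$ on $[-1,1]$,

$$
\mathbb E\,L_{i_1i_2}(i_0,i_3)=2\langle F,(I-M^3)F\rangle\le6\langle F,(I-M)F\rangle=3\,\mathbb E\,\mathrm{FGW}(\mathcal G_{i_0},\mathcal G_{i_1}).
$$

The pair $(i_0,i_3)$ is bad and has the same law as $(i_0,i_1)$. Given this pair, the four indices are distinct with probability $(1-1/p)^2$. The left side therefore strictly exceeds $\gamma(1-1/p)^2\,\mathbb E\,\mathrm{FGW}(\mathcal G_{i_0},\mathcal G_{i_1})$, a contradiction.

A graph on $u$ vertices without $K_{p,p}$ has $O_p(u^{2-1/p})$ edges [13]. So for a suitable $t=O_p(\varepsilon^{-p})$, at most an $\varepsilon$ fraction of the pairs in any $U$ are bad. If $N<t+2$, take all graphs as references. Otherwise, choose a random $t$-set $R$ and a random pair outside it, and let $U$ be their union. Given $U$, the pair is uniform in $U$, so it is bad with probability at most $\varepsilon$. Some fixed $R$ does at least as well.

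For the last claim, store in $e_i$ the graph $\mathcal G_i$, the references, and the plans among these graphs. A rational quadratic program over a polytope has a rational minimizer of polynomial bit length [14], so this takes $n^{O(1)}$ bits. The circuit evaluates the costs of the composed couplings. ∎

### A.2 Proof of Lemma 4

We use the parity gadgets of [15]. After adding variables of weight zero for partial sums, $\mathcal K$ is defined by homogeneous equations with at most three variables each. Extend $r$ by zeros on the new variables.

Each variable $v$ gets a *class* of two nodes $(v,0),(v,1)$. Each equation gets a class with one node per satisfying assignment, and that node is joined to $(v,b)$ whenever it assigns the value $b$ to $v$. Let $\mathbf A$ be the adjacency matrix and $M$ the number of nodes.

A class-preserving automorphism acts on variable nodes by $(v,b)\mapsto(v,b+c_v)$. The images of the all-zero assignments show that $c$ satisfies every equation. Conversely, adding any solution $c$ defines such an automorphism.

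Let $\Omega=1+\sum_v\omega_v^2$. Choose $\delta>0$ of polynomial bit length such that $\lambda=2(1-\alpha)\delta^2/M$ satisfies $\lambda\Omega\le\alpha/(3M^2)$. Number the classes. In $\mathcal G_r$, give each node of class $j$ the feature $2\delta\Omega j$, and add $\delta\omega_v$ to the feature of $(v,b)$ when $b\ne r_v$. As a plan from $\mathcal G_r$ to $\mathcal G_{r'}$, the automorphism given by $c$ costs exactly $\lambda|r+r'+c|_\omega$, which is less than $\lambda\Omega$.

It remains to show that no coupling does better. We use an averaging argument from [16]. By Birkhoff's theorem, any coupling is the law of $(a,\sigma a)$ for a uniform node $a$ and an independent random permutation $\sigma$. Let $\sigma',\sigma''$ be independent copies of $\sigma$, let $\varphi(\sigma)$ be the feature part of the cost of $\sigma$, and put

$$
\Delta(\sigma,\sigma')=\sum_{a,b}|\mathbf A_{ab}-\mathbf A_{\sigma a,\sigma'b}|.
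$$

Since $\mathbf A$ has entries in $\{0,1\}$, the coupling costs $\mathbb E\varphi(\sigma)+\alpha M^{-2}\,\mathbb E\Delta(\sigma,\sigma')$. The triangle inequality and a reindexing of the rows give

$$
\Delta(\sigma,\sigma)\le\Delta(\sigma,\sigma')+\sum_{a,b}|\mathbf A_{\sigma''a,\sigma'b}-\mathbf A_{\sigma''a,\sigma b}|\le\Delta(\sigma,\sigma')+\Delta(\sigma'',\sigma')+\Delta(\sigma'',\sigma).
$$

Taking expectations, the cost is at least $\min_\sigma\big[\varphi(\sigma)+\alpha\Delta(\sigma,\sigma)/(3M^2)\big]$.

If $\sigma$ is not an automorphism, the second term is at least $\lambda\Omega$. If $\sigma$ does not preserve the classes, at least two nodes change their feature by at least $\delta\Omega$, so $\varphi(\sigma)\ge\lambda\Omega$. The minimum is therefore attained at a class-preserving automorphism. ∎

### A.3 Proof of Lemma 5

Changing $s$ by a constant factor, assume that the circuit uses NAND gates and has wires $1,\dots,s$, including its inputs and witness bits. Let $q\ge4$ be a power of two with $3(q-s^2)>\gamma q$ and $q=O(s^2)$. Introduce binary variables $u_0,\dots,u_s$, variables $Z_{ij}$ for $1\le i,j\le s$, and variables $z_{\zeta,a,b}$ for $\zeta,a,b\in\mathbb F_q$. Put

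$$
P(T)=\sum_{i=1}^su_iT^{i-1},\qquad Q(T)=\sum_{i,j=1}^sZ_{ij}T^{(i-1)+s(j-1)} .
$$

Let $\mathcal K$ be the code defined by the following homogeneous $\mathbb F_2$-linear equations:

- $u_k=u_0+Z_{ij}$ for each gate with input wires $i,j$ and output wire $k$;
- $u_{\rm out}=u_0$ for the output wire of the circuit;
- for each $\zeta\in\mathbb F_q$,

$$
\sum_{a,b\in\mathbb F_q}z_{\zeta,a,b}\,(1,a,b,ab)=\big(u_0,\,P(\zeta),\,P(\zeta^s),\,Q(\zeta)\big).\tag{2}
$$

Call a codeword *consistent* if $u_0=1$ and its input wires carry $(x,y)$.

If $f(x,y)=1$, let $u$ be an accepting computation with $u_0=1$, let $Z_{ij}=u_iu_j$, and let $z_{\zeta,a,b}=1$ exactly when $(a,b)=(P(\zeta),P(\zeta^s))$. This is a consistent codeword in which $z$ has $q$ ones.

If $f(x,y)=0$, every consistent codeword has $Z_{ij}\ne u_iu_j$ for some $i,j$, since otherwise $u$ would be an accepting computation. Then $Q(T)-P(T)P(T^s)$ is a nonzero polynomial of degree less than $s^2$. By (2), each array $z_{\zeta,\cdot,\cdot}$ has an odd number of ones, and it can have exactly one only if $\zeta$ is a root of this polynomial. Hence $z$ has at least $3(q-s^2)>\gamma q$ ones.

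Apply Lemma 4 with weight $q$ on $u_0$ and on the wires carrying $x$ and $y$, weight 1 on the $z$ variables, and weight 0 elsewhere. Let $\mathcal G_x$ be the graph of the word with 1 at $u_0$, with $x$ on its input wires, and zeros elsewhere. Let $\mathcal H_y$ be the graph of the word with $y$ on its input wires and zeros elsewhere. A consistent codeword costs $\lambda$ times the number of ones in $z$. Any other codeword costs at least $\lambda q^2>\gamma\lambda q$. The lemma follows with $\tau=\lambda q$. ∎

### A.4 Auxiliary Lemmas

The first lemma is a sampling argument of the kind used for dense graphs and games [17, 18]. Fix $f(x,y)$, where $x$ and $y$ have at most $s$ bits, and a circuit $D(a,b)$ with $a,b\in\{0,1\}^\ell$. For distributions $\mu$ of $x$ and $\nu$ of $y$, let $\mathrm{err}(A,B)$ be the error of $(A,B,D)$ under $\mu\otimes\nu$, and let $\mathrm{opt}(\mu,\nu)$ be its minimum over $A$ and $B$.

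A *response* to a list $(x_i,a_i)_{i\le k}$ is any map $B$ such that, for every $y$, the string $b=B(y)$ minimizes $\#\{i:D(a_i,b)\ne f(x_i,y)\}$.

**Lemma 8.** *Let $\theta>0$ and $k=\lceil2(\ell+1)/\theta^2\rceil$.*

*(a) For all $\mu,\nu,A$ there is a list of length $k$ such that every response $B$ satisfies $\mathrm{err}(A,B)\le\min_{B'}\mathrm{err}(A,B')+\theta$.*

*(b) Let $\hat\mu,\hat\nu$ be the empirical measures of $N\ge(k(\ell+s)+1)/\theta^2$ independent samples from each of $\mu$ and $\nu$. Then $\mathrm{opt}(\mu,\nu)\le\mathbb E\,\mathrm{opt}(\hat\mu,\hat\nu)+4\theta$.*

*Proof.* For $M$ functions with values in $[0,1]$ and $k$ independent samples, the expected largest deviation of an empirical mean from its expectation is at most $\sqrt{\ln(2M)/(2k)}$, by Hoeffding's lemma.

(a) Sample the $x_i$ from $\mu$ and set $a_i=A(x_i)$. For each $y$, apply the bound to the $2^\ell$ candidates $b$. The expected largest deviation is at most $\theta/2$, and any empirical minimizer loses at most twice the largest deviation. Average over $y$ and fix the sample.

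(b) Choose one response for each list. This gives a family $\mathcal B$ of at most $2^{k(\ell+s)}$ maps. For $B\in\mathcal B$, put

$$
\phi_B(x)=\min_a\Pr_{y\sim\nu}[D(a,B(y))\ne f(x,y)].
$$

Then $\mathrm{opt}(\mu,\nu)\le\min_{B\in\mathcal B}\mathbb E_\mu\phi_B$. By (a) applied to $\hat\mu$, we also have $\min_{B\in\mathcal B}\mathbb E_{\hat\mu}\phi_B\le\mathrm{opt}(\hat\mu,\nu)+\theta$. By the deviation bound, these two minima differ by at most $\theta$ in expectation. Thus $\mathrm{opt}(\mu,\nu)\le\mathbb E\,\mathrm{opt}(\hat\mu,\nu)+2\theta$. Now fix $\hat\mu$ and repeat the argument with the two sides exchanged. ∎

The second lemma records two standard facts [19, 20].

**Lemma 9.** *(a) An NP-circuit with a constant number of layers can be converted to one layer with a polynomial increase in size.*

*(b) Given an ordinary circuit $V(w,b)$ with values in $\{0,\dots,k\}$, there is a one-layer NP-circuit, of size polynomial in $k$ and the size of $V$, that outputs a minimizer of $V(w,\cdot)$ for every $w$.*

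*Proof.* (a) It suffices to merge two layers. For each $j$, ask whether at least $j$ first-layer gates have witnesses. For each $j$ and each second-layer gate, also ask whether some $j$ first-layer gates have witnesses such that the second-layer gate accepts when exactly these are set to 1. These are parallel NP questions. The largest $j$ whose first question has a positive answer selects the correct second-layer answers. The first-layer gates themselves are kept as well.

(b) For any nonempty set of $\ell$-bit strings, a random affine system over $\mathbb F_2$ with a random number of equations has exactly one solution in the set with probability $\Omega(1/\ell)$ [20]. By a union bound over $w$, polynomially many fixed systems suffice to isolate a minimizer for every $w$. For each system, value $v$ and index $i$, ask whether some solution $b$ has $V(w,b)=v$ and $b_i=1$. For each system and value, the answers spell a candidate string. Output the best candidate. ∎

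The third lemma adapts hardness amplification by recursive majority [21] to protocols, using the regularity argument of [22].

**Lemma 10.** *If (P) holds, then for $0<\delta<1/2$ every $f(x,y)$ with a nondeterministic circuit of size $s$ has a protocol with error at most $\delta$ and size $(s/\delta)^{O(1)}$.*

*Proof.* We may assume that $f$ is balanced. Indeed, if $f$ has $m$ input bits, append to $x$ a bit $r_0$ and an integer $r\in[0,2^m)$. Let the new function equal $f$ when $r_0=0$, and equal the indicator of $r<|f^{-1}(0)|$ when $r_0=1$. It is balanced, and fixing $r_0=0$ and the best $r$ in a protocol at most doubles the error.

Represent true and false by $+1$ and $-1$, and write $w=(x,y)$. Let $j$ be least with $(3/4)^j\le\delta\theta^2$, and let $k=3^j=(1/\delta)^{O(1)}$. Let $G$ be the recursive majority of depth $j$. We extend $G$ multilinearly to $[-1,1]^k$ by using $(a+b+c-abc)/2$ at each gate.

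Since $G$ is monotone, $G(f(w_1),\dots,f(w_k))$ has a nondeterministic circuit of size $O(ks)$. By (P), some protocol $W$ of size $S=(ks)^{O(1)}$ satisfies

$$
\mathbb E\big[W\cdot G(f(w_1),\dots,f(w_k))\big]\ge2\theta.\tag{3}
$$

Let $1/\xi=\lceil\max(1/\delta,4k/\theta)\rceil$ and start from $h=0$. Call a $\pm1$-valued function $T(w)$ a *test* if, up to sign, it is constant, or is computed by a protocol of size at most $S$, or equals $\operatorname{sgn}h$, where $\operatorname{sgn}0=1$. While some test has $\mathbb E[(f-h)T]>\xi$, replace $h$ by $h+\xi T$ clipped to $[-1,1]$.

Each step lowers $\mathbb E(f-h)^2$ by at least $\xi^2$, so there are at most $\xi^{-2}$ steps. Each step adds at most one protocol and some arithmetic on multiples of $\xi$. The final $h$ is therefore computed by a protocol of size $(s/\delta)^{O(1)}$, and $|\mathbb E[(f-h)T]|\le\xi$ for all tests. In particular, $|\mathbb Eh|\le\xi$.

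If $\mathbb Eh^2\ge1-\delta$, then $\mathbb E[f\operatorname{sgn}h]\ge\mathbb E|h|-\xi\ge1-2\delta$, and $\operatorname{sgn}h$ is the required protocol.

Suppose instead that $\mathbb Eh^2<1-\delta$, and put $h'=(h-\mathbb Eh)/(1+\xi)$. Then $|h'|\le1$, $\mathbb Eh'=0$, $|h'-h|\le2\xi$ and $\mathbb Eh'^2<1-\delta$. In (3), replace $f(w_i)$ by $h'(w_i)$ one coordinate at a time. When the other coordinates are fixed, $W$ is a test in $w_i$, and $G$ is affine in its $i$th argument with slope at most 1 in absolute value. Each replacement thus changes the expectation by at most $3\xi$, and so

$$
\mathbb E\big[W\cdot G(h'(w_1),\dots,h'(w_k))\big]\ge2\theta-3k\xi>\theta.\tag{4}
$$

A majority gate with independent inputs of mean zero and second moment $v$ has mean zero and second moment $v'=(3v+v^3)/4$. Moreover,

$$
\frac{v'}{1-v'}=\frac v{1-v}\cdot\frac{3+v^2}{4+v+v^2}\le\frac34\cdot\frac v{1-v}.
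$$

Hence $G(h'(w_1),\dots,h'(w_k))$ has second moment at most $(3/4)^j/\delta\le\theta^2$. By Cauchy-Schwarz, this contradicts (4). ∎

The last lemma is the counting argument of Feigenbaum and Fortnow [23].

**Lemma 11.** *Let $E$ be a one-layer NP-circuit, and let $\rho$ and $D$ be ordinary circuits, all of size at most $s$. For uniform $r$, put*

$$
p(w)=\Pr_r\big[D(w,E(r),E(r\oplus\rho(w)))=1\big].
$$

*Some nondeterministic circuit of size $s^{O(1)}$ accepts every $w$ with $p(w)\le1/4$ and rejects every $w$ with $p(w)\ge3/4$.*

*Proof.* Let $k(r)\le s$ be the number of NP gates of $E$ that accept on input $r$, and let $\bar k$ be its mean. By Hoeffding's inequality and a union bound, there are $r_1,\dots,r_T$ with $T=s^{O(1)}$ such that:

- for every shift $z$, the average of $k(r_i\oplus z)$ is within $0.01$ of $\bar k$;
- for every $w$, the empirical version of $p(w)$ is within $0.01$ of $p(w)$.

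Consider the $2T$ evaluations $E(r_i)$ and $E(r_i\oplus\rho(w))$. The nondeterministic circuit guesses a set of at least $2T(\bar k-0.01)$ of their NP gates, verifies a witness for each, and sets all other NP gates to 0. It accepts if fewer than $T/2$ of the resulting values of $D$ equal 1.

The true set of accepting gates is a valid guess, which settles the case $p(w)\le1/4$. Every valid guess is a subset of the true set, and the true set has at most $2T(\bar k+0.01)$ elements. A valid guess therefore corrupts at most $0.04T$ values of $D$. If $p(w)\ge3/4$, at least $0.7T$ values remain equal to 1. ∎

### A.5 Proof of Lemma 7

The value of each NP gate of $F$ is a function $f(x,y)$ with a nondeterministic circuit of size $O(s)$. By Lemma 10, it has a protocol $(A_0,B_0,D)$ of size $s^{O(1)}$ and error at most $\delta=1/(3s^2)$.

By Lemma 8(a), there is a list $(x_i,a_i)$ of length $s^{O(1)}$ such that every response $B$ has $\mathrm{err}(A_0,B)\le2\delta$. Hard-wire this list. A response can then be computed with two layers: the first evaluates the bits $f(x_i,y)$, and the second minimizes the number of disagreements by Lemma 9(b).

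Apply Lemma 8(a) again, with the sides exchanged and this $B$ fixed. In the same way we obtain a two-layer circuit $A$ with $\mathrm{err}(A,B)\le3\delta$. By Lemma 9(a), both $A$ and $B$ can be converted to one layer.

Concatenate these messages over all NP gates of $F$, and append $x$ and $y$ themselves. The referee decodes every NP gate and evaluates the rest of $F$. The total error is at most $3\delta s=1/s$, and all sizes are bounded by a fixed polynomial in $s$. ∎

### A.6 Proof of Theorem 6

**Subexponential circuits.** Split the input into two nearly equal halves and apply Lemma 7. Then apply it to $A$ and to $B$, and continue to depth $j=\lfloor\log_{2c}m\rfloor$.

At depth $i$ there are $2^i$ functions. Each has a one-layer NP-circuit of size at most $s_i=s^{c^i}$ and reads a uniformly distributed block of at most $\lceil m/2^i\rceil$ input bits. Implement the functions at depth $j$ by their truth tables. The result is an ordinary circuit with error at most

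$$
\sum_{i<j}2^i/s_i\le\sum_{i\ge0}2^is^{-2^i}\le2/s
$$

and size $O\big(2^js^{c^j}2^{\lceil m/2^j\rceil}\big)$. For $\kappa=1/\log_2(2c)$ we have $c^j\le m/2^j\le2m^{1-\kappa}$, which gives the stated size.

**Assumption A fails.** We reduce inversion to a problem on uniform inputs by hashing, as in [24]. Let $g$ be a polynomial-time function on $m$ bits, with its outputs encoded at a common length. For some $a\in\{0,\dots,m\}$, the set $Y$ of images whose number of preimages lies in $[2^a,2^{a+1})$ has probability at least $1/(m+1)$. Put $k=m-a+1$, so that $|Y|\ge2^{k-2}/(m+1)$.

Choose a random affine map $\phi:\mathbb F_2^{k-1}\to\mathbb F_2^m$. For $y\in Y$, the number of $v$ with $g(\phi(v))=y$ has mean at least 1. By pairwise independence its variance is at most its mean, so it is positive with probability at least $1/2$.

Next choose a random linear map $h$ from the outputs of $g$ to $\mathbb F_2^k$. The image of $g\circ\phi$ has at most $2^{k-1}$ elements. Each of them therefore shares its hash value with no other, with probability at least $1/2$. We can thus fix $\phi$ and $h$ so that at least $|Y|/4\ge2^k/(16(m+1))$ elements of $Y$ lie in this image and have unshared hash values.

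By Lemma 9(b), a one-layer NP-circuit $F$ of size at most $s=m^{O(1)}$ maps each $u\in\mathbb F_2^k$ to some $v$ with $h(g(\phi(v)))=u$, whenever one exists. Take $s\ge64(m+1)$, and let $\tilde F$ be the ordinary circuit given by the first part. It errs on at most $2^k/(32(m+1))$ inputs.

Hence $y\mapsto\phi(\tilde F(h(y)))$ inverts $g$ on at least $2^k/(32(m+1))$ elements of $Y$. Each of these has probability at least $2^{1-k}$, so the success probability is at least $1/(16(m+1))$. The size is $2^{O(m^{1-\kappa/2})}$. Since $g$ was arbitrary, Assumption A is false.

**Assumption B fails.** Let $L\in\mathrm{NP}$ and let $k$ be a constant. Apply Lemma 7 to the indicator of $x\oplus y\in L$, with a polynomial size bound $s\ge4m^k$. By Markov's inequality, for all but an $m^{-k}$ fraction of the strings $w$,

$$
\Pr_r\big[D(A(r),B(r\oplus w))\ne\mathbf 1_L(w)\big]\le1/4 .
$$

Lemma 11, with $E=(A,B)$ and $\rho(w)=w$, gives a polynomial-size nondeterministic circuit that agrees with the complement of $L$ on all these $w$. ∎

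### A.7 Proof of Theorem 2

Suppose that such a scheme exists. By padding, we may assume $\beta<1/2$. By Theorem 6, it suffices to prove (P), and we do so with $\theta=(1/2-2\varepsilon)/5>0$.

Let $f$ have a nondeterministic circuit of size $s$. Take $\tau$ and the graphs of Lemma 5, which have size $n=s^{O(1)}$. On data sets of $2N$ graphs, the embedding length $\ell$ satisfies $\ell(\ell+s)\le s^{O(1)}N^{1-2\beta}$. The condition of Lemma 8(b) therefore holds for some $N=s^{O(1)}$. For this $N$, let $D(a,b)$ be the indicator of $D_{n,2N}(a,b)\le\gamma\tau$. This is a circuit of size $s^{O(1)}$.

Sample $x_1,\dots,x_N,y_1,\dots,y_N$ independently from the uniform distributions $\mu$ and $\nu$, and embed the data set

$$
\mathcal G_{x_1},\dots,\mathcal G_{x_N},\mathcal H_{y_1},\dots,\mathcal H_{y_N}.
$$

Inequality (1) fails on at most $\varepsilon\binom{2N}2\le2\varepsilon N^2$ pairs. On every other pair $(\mathcal G_{x_i},\mathcal H_{y_j})$, Lemma 5 shows that $D$ returns $f(x_i,y_j)$. If repeated samples received different embeddings, keep the best one for each value of $x$, and then for each value of $y$. This does not increase the error.

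Thus $\mathrm{opt}(\hat\mu,\hat\nu)\le2\varepsilon$ for every sample. Lemma 8(b) gives $\mathrm{opt}(\mu,\nu)\le2\varepsilon+4\theta=1/2-\theta$, which is (P). Only data sets of the restricted form in the theorem were used. ∎

### A.8 Proof of Theorem 3

We use the NP-hardness of the nearest codeword problem with preprocessing [10], in the following form. For every constant $\gamma$ and every $L\in\mathrm{NP}$, there are binary linear codes $\mathcal K_m$ of polynomial length, depending only on $m$, and polynomial-time maps $\rho$ and $k$ such that, for $w\in\{0,1\}^m$, the Hamming distance from $\rho(w)$ to $\mathcal K_m$ is at most $k(w)$ if $w\in L$ and exceeds $\gamma k(w)$ otherwise.

Apply Lemma 4 to $\mathcal K_m$ with unit weights, and let $n=m^{O(1)}$ bound the size of the graphs. For every $r$,

$$
\mathrm{FGW}(\mathcal G_r,\mathcal G_{r\oplus\rho(w)})=\lambda\,\mathrm{dist}(\rho(w),\mathcal K_m).
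$$

By Lemma 9(a), $E(r)=E_n(\mathcal G_r)$ has a one-layer NP-circuit of polynomial size. Let $D(w,a,b)$ be the indicator of $D_n(a,b)\le\gamma\lambda k(w)$. In the notation of Lemma 11, $p(w)=1$ for $w\in L$ and $p(w)=0$ otherwise. That lemma places the complement of $L$ in $\mathrm{NP/poly}$. Since $L$ was arbitrary, $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. ∎
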